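# Computational Theory of Structured Prediction Based on Margin Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the pairwise factor graphs on which the margin guarantees of structured prediction can be achieved in polynomial time. Our bounds use a graph parameter, the *margin width*: the treewidth that remains in the worst subgraph once a small fraction of its nodes is deleted. For $k$ labels and margin width $t$, we give an algorithm that nearly matches the guarantee of Max-Margin Markov Networks and whose running time grows as $k^{\max(2,t)}$, whatever the treewidth.

Under the non-uniform Gap Exponential Time Hypothesis, we prove lower bounds that hold on every individual graph. On graphs of bounded degree, time $k^{\Omega(t^{1-\delta})}$ is needed at a margin that does not depend on the graph. This holds for improper learners, and also for training alone when inference at test time is free. For separable data on arbitrary graphs, the bounds match up to polylogarithmic factors in the exponent and the margin. It follows that a family of graphs admits polynomial-time learning at every fixed margin if and only if it is hereditarily hyperfinite.

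## 1 Introduction

In tagging, parsing, image segmentation and stereo vision, a learner must predict many interdependent labels at once. The usual approach scores a joint labeling by a sum of local terms, arranged along a factor graph, and predicts the labeling with the highest score.

The statistical side of this approach is well developed. Following Taskar et al. (2003) and McAllester (2007), Cortes, Kuznetsov, Mohri and Yang (2016) proved margin bounds for arbitrary factor graphs and concluded that complex graphs are no obstacle to generalization. Mustafa et al. (2021) reduced the dependence on the number of labels to a logarithm. With a constant margin per node, these bounds are essentially the same on a chain, a grid and an expander.

The corresponding algorithms call an inference routine, whose cost is exponential in the treewidth. For worst-case exact inference, that cost is nearly unavoidable on every family of graphs (Chandrasekaran et al., 2008; Marx, 2010). However, those hard instances have vanishing margins, so margin bounds say nothing about them. Learning with approximate inference often succeeds on graphs of large treewidth, and several sufficient conditions are known (Kulesza and Pereira, 2007; Sontag et al., 2010; Samdani and Roth, 2012; Meshi et al., 2016). They do not tell us on which graphs a large margin makes learning efficient.

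This paper answers that question. We define the margin width of a graph and give a learning algorithm whose running time is governed by it. We then show, under a complexity assumption, that no graph admits a substantially better exponent. The resulting classification covers all families of graphs.

The main difficulty lies in the lower bounds. The usual way to place a hard problem on a given graph is to route its variables along long paths. Cutting a vanishing fraction of the edges then destroys the instance, and the margin with it. We use instead a redundant random encoding that stays sound when only a polynomially small fraction of the paths survives. We confine the encoding to a sparse subgraph to control the margin loss. For separable data, we prove an isolation lemma that produces a Hamming margin.

Section 2 fixes the setting. Section 3 defines the margin width and states the bounds, and Section 4 gives the classification. Section 5 describes the algorithm. The proofs are in Appendix A.

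## 2 Preliminaries

Let $G=(V,E)$ be a graph with $l$ nodes and let $\mathcal Y=\{0,\dots,k-1\}^V$. We write $|H|$ for the number of nodes of a graph $H$, $\mathrm{tw}(H)$ for its treewidth, and $\mathbf 0$ for the all-zero labeling.

**Scoring functions and factor graphs.** The factors are the nodes and the edges, $F=V\cup E$. An input $x$ is given by its tables of feature vectors $\Psi_f(x,y_f)\in\mathbb R^N$. The scoring functions are
$$h_w(x,y)=w\cdot\Psi(x,y),\qquad \Psi(x,y)=\sum_{f\in F}\Psi_f(x,y_f),\qquad \|w\|_2\le1 .$$
We fix the scale by requiring, for every input $x$ and node $v$,
$$\sum_{f\ni v}\max_{y_f}\|\Psi_f(x,y_f)\|_2\le1. \tag{1}$$
The *argmax predictor* of $w$ returns the lexicographically first maximizer of $h_w(x,\cdot)$.

**Loss functions.** Let $d(y,y')$ be the number of nodes on which $y$ and $y'$ differ. For a distribution $\mathcal D$ over pairs $(x,y)$, the risk of a predictor $g$ is $R(g)=\mathbb E[d(g(x),y)]/l$. For $\rho\in(0,1]$, define
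$$\ell_\rho(w;x,y)=\max_{y'}\big[\rho\, d(y',y)+h_w(x,y')-h_w(x,y)\big],\qquad R_\rho(w)=\frac{\mathbb E[\ell_\rho(w;x,y)]}{\rho l}.$$
This is the loss of Max-Margin Markov Networks (M3N). It is also the additive margin loss of Cortes et al. (2016) at margin $\rho l$, without truncation from above. On graphs of bounded degree, the complexity term of their bound is then $O(k/(\rho\sqrt m))$ for $m$ examples. We call $\mathcal D$ *separable* at margin $\rho$ if $R_\rho(w)=0$ for some $w$.

**Learning scenario.** A learner receives an accuracy $\varepsilon>0$ and i.i.d. examples from an arbitrary $\mathcal D$. We consider three tasks at margin $\rho$.

- *$C$-agnostic learning*: return any predictor $g$ with $\mathbb E[R(g)]\le C\inf_wR_\rho(w)+\varepsilon$.
- *Separable learning*: if $\mathcal D$ is separable, return any predictor $g$ with $\mathbb E[R(g)]\le\varepsilon$.
- *Training*: if $\mathcal D$ is separable, return a vector $w$ whose argmax predictor has expected risk at most $\varepsilon$.

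An algorithm for a fixed graph has *exponent* $e\ge2$ if, for all fixed $N$ and $\varepsilon$, it runs in time $k^{e+o(1)}$ on tables with $O(\log k)$-bit entries. In the first two tasks, the returned predictor must obey the same time bound. In the third, the cost of the argmax is not counted.

**Hardness assumption.** Our lower bounds assume the non-uniform version of the Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017), in its bounded-occurrence form.

> **Gap-ETH.** There are constants $b\in\mathbb N$ and $\gamma,c_0\in(0,1)$ with the following property. Consider 3-CNF formulas with $n$ variables, each occurring in at most $b$ clauses. Call a formula *far* if every assignment violates at least $\gamma n$ clauses. No family of circuits of size $O(2^{c_0n})$ distinguishes satisfiable formulas from far ones.

We treat $b$, $\gamma$ and $c_0$ as absolute constants.

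## 3 General running-time bounds for structured prediction

### 3.1 Complexity measure

For $\phi\in(0,1)$, the *margin width* $\mathrm{mw}_\phi(G)$ is the least integer $t\ge1$ such that every $U\subseteq V$ contains a set $X$ with
$$|X|\le\phi|U|\qquad\text{and}\qquad \mathrm{tw}(G[U\setminus X])<t .$$
Think of $U$ as the set of nodes on which a candidate labeling is wrong. A margin proportional to $|U|$ allows a proportional number of these nodes to be ignored.

For $\phi<1/l$, the margin width is $\mathrm{tw}(G)+1$. For constant $\phi$, it can be bounded when the treewidth is not. It also controls the size of the pieces into which subgraphs can be split.

**Lemma 1.** *Let $t\ge\mathrm{mw}_\phi(G)$. Every $U\subseteq V$ contains a set $X$ with $|X|\le2\phi|U|$ such that each component of $G[U\setminus X]$ has treewidth less than $t$ and at most $t/\phi$ nodes.*

### 3.2 Upper and lower bounds

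The upper bound requires no complexity assumption.

**Theorem 2.** *Let $\alpha\in(0,1/2]$, $\phi=\alpha\rho/21$ and $t\ge\mathrm{mw}_\phi(G)$. Given $m$ examples, the algorithm of Section 5 returns a vector $\bar w$ and a predictor $g$. Both $g$ and the argmax predictor of $\bar w$ have expected risk at most*
$$\frac1{1-\alpha}\Big(\inf_wR_\rho(w)+\frac2{\rho\sqrt m}\Big).$$
*Each training example and each evaluation of $g$ costs $l^{O(t/\phi)}k^t+O(|F|k^2N)$ arithmetic operations. If the degree is at most $\Delta\ge2$, the first term can be replaced by $\Delta^{O(t/\phi)}l^2k^t$.*

Taking $\alpha=1/2$, all three tasks (with $C=2$) can be solved with exponent $\max(2,\mathrm{mw}_{\rho/42}(G))$. Our main lower bound shows that the margin width is needed on every graph of bounded degree.

**Theorem 3.** *Assume Gap-ETH. For all $\Delta\ge3$, $C\ge1$ and $\phi,\delta\in(0,1)$, there are $\rho,c>0$ such that the following holds for every graph $G$ of degree at most $\Delta$. Every algorithm for*

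*(a) $C$-agnostic learning at margin $\rho$, or*

*(b) training at margin $\rho$*

*has exponent at least $c\,\mathrm{mw}_\phi(G)^{1-\delta}$.*

Here $\rho$ and $c$ do not depend on $G$, while the algorithm may be designed for $G$. Part (a) places no restriction on the form of the predictor. Part (b) shows that the cost cannot be avoided by a training objective that dispenses with inference.

The next result covers arbitrary predictors on separable data and graphs of any degree, at a polylogarithmic loss in the margin.

**Theorem 4.** *Assume Gap-ETH. There is an absolute constant $c>0$ such that the following holds for every graph $G$ with $l\ge2$ nodes.*

*(a) If $G$ has a subgraph with $s$ nodes and treewidth $t\ge1$, then separable learning at margin $ct/(s\log^4s)$ requires exponent at least $ct/\log^2s$.*

*(b) For every $\phi\in(0,1)$, separable learning at margin $c\phi/\log^5l$ requires exponent at least $c\,\mathrm{mw}_\phi(G)/\log^2l$.*

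Both proofs use at most two features. They take $\varepsilon$ of order $1/l$, because the hard subgraph may be a small part of $G$.

### 3.3 Special cases and comparisons

**Grids and planar networks.** Suppose that all $s$-node subgraphs have balanced separators of size $O(s^{1-a})$, with $0<a<1$. Recursive separation down to pieces of size $O(\phi^{-1/a})$ gives $\mathrm{mw}_\phi=O(\phi^{1-1/a})$ (Lipton and Tarjan, 1980). Planar graphs, and graphs excluding a fixed minor, can therefore be learned with exponent $O(1/\rho)$.

For a grid of fixed dimension $D\ge2$ and side at least $1/\rho$, we can apply Theorem 4(a) to a subgrid of side $\tilde\Theta(1/\rho)$. The optimal exponent for separable and for 2-agnostic learning is then
$$\tilde\Theta\big(\rho^{1-D}\big),$$
where only factors polylogarithmic in $1/\rho$ are hidden.

**Expanders.** A bounded-degree expander has $\mathrm{mw}_\phi=\Theta(l)$ for small constant $\phi$. On every such graph, agnostic learning and training at a small constant margin take time $k^{\Omega(l^{1-\delta})}$. Exhaustive search takes time $k^l$.

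**Stable inference.** Separability is an additive form of the stability condition of Bilu and Linial (2012). Efficient algorithms for stable instances are known for particular problems, including Potts models (Lang et al., 2018) and planar independent set (Angelidakis et al., 2019). The hardness results for stable instances that we know of use graphs chosen by the reduction (Friggstad et al., 2019; Paradise, 2021). Ours apply to each prescribed graph.

**Structural restrictions.** The bound of Marx (2010) applies to prescribed graphs, but concerns exact optimization. Romero et al. (2021) give approximation schemes for constraint satisfaction on the fractionally treewidth-fragile families of Dvořák (2016). For monotone families of bounded degree, their condition coincides with the one in Section 4. These problems involve neither a margin promise nor labeled examples.

## 4 Tractable families of factor graphs

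Call a family $\mathcal G$ *hereditarily hyperfinite* if for every $\phi>0$ there is a $K$ with the following property: every subgraph $H$ of a member of $\mathcal G$ can be split into components of at most $K$ nodes by deleting at most $\phi|H|$ nodes. This is the node version of a notion of Elek (2007). By Lemma 1, it holds exactly when $\mathrm{mw}_\phi$ is bounded on $\mathcal G$ for every $\phi$.

**Theorem 5.** *Assume Gap-ETH. For any family of graphs $\mathcal G$, the following are equivalent.*

1. *$\mathcal G$ is hereditarily hyperfinite.*
2. *For every fixed $\rho$, 2-agnostic learning on $\mathcal G$ is possible in polynomial time.*
3. *For every fixed $\rho$, training on $\mathcal G$ is possible in polynomial time.*

Polynomial time means polynomial in the size of an input and in $1/\varepsilon$, with a degree that may depend on $\rho$. The theorem assumes no degree bound and no closure property of $\mathcal G$.

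## 5 Algorithm

### 5.1 Block search

Fix $\phi$ and $t\ge\mathrm{mw}_\phi(G)$. A *block* is a connected set of at most $t/\phi$ nodes that induces a graph of treewidth less than $t$. Let $J$ be a sum of node and edge terms. *Block search* starts from any labeling and relabels one block at a time, as long as this increases $J$ by more than $\phi$.

**Lemma 6.** *Suppose that changing one label changes $J$ by at most 3. Then block search stops after at most $3l/\phi$ moves, at a labeling $\tilde y$ such that*
$$J(y')-J(\tilde y)\le7\phi\, d(y',\tilde y)\qquad\text{for all }y'.$$

The proof is a separator-based exchange argument, as in Har-Peled and Quanrud (2017). The form of the guarantee is that of the certified algorithms of Makarychev and Makarychev (2020).

### 5.2 Block M3N

We use block search within the subgradient method for M3N (Ratliff et al., 2007). Let $\beta=7\phi$ and $w_1=0$. For $i=1,\dots,m$:

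1. Run block search on $y\mapsto h_{w_i}(x_i,y)+(\rho-\beta)d(y,y_i)$ to obtain $\tilde y_i$.
2. Set $u_i=\Psi(x_i,\tilde y_i)-\Psi(x_i,y_i)$.
3. Let $w_{i+1}$ be the projection of $w_i-u_i/(2l\sqrt m)$ onto the unit ball.

Return $\bar w=\frac1m\sum_{i=1}^m w_i$. The predictor $g$ runs block search on $h_{\bar w}(x,\cdot)$.

## 6 Conclusion

For large-margin structured prediction, the margin width plays the role that treewidth plays for exact inference. Under Gap-ETH, margin guarantees can be achieved efficiently on the hereditarily hyperfinite families and on no others.

Two questions remain open. Our lower bounds concern a growing number of labels, so they do not classify binary models. We also do not know whether separable learning with arbitrary predictors is hard at a constant margin on every family that is not hereditarily hyperfinite. Theorem 4 proves this only at a polylogarithmically smaller margin.

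## A Proofs

Appendix A.1 collects facts about the margin width, and Appendix A.2 proves the upper bound. Appendices A.3–A.5 develop the tools for the lower bounds, which are proved in A.6 and A.7. Appendix A.8 proves the classification.

### A.1 Splitting graphs

**Proof of Lemma 1.** Delete at most $\phi|U|$ nodes to bring the treewidth below $t$, and root a tree decomposition with bags of size at most $t$. While more than $t/\phi$ nodes remain, take a lowest bag whose subtree contains more than $t/\phi$ remaining nodes. Delete the remaining nodes of that bag, and set aside the other nodes of the subtree.

Each component set aside lies in the subtree of one child, so it has at most $t/\phi$ nodes. Each round deletes at most $t$ nodes and disposes of more than $t/\phi$. Thus at most $\phi|U|$ further nodes are deleted. ∎

A nonempty graph is a *$(K,\psi)$-expander* if every set $S$ of at most $K$ nodes has at least $\psi|S|$ edges leaving it.

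**Lemma 7.** *(a) If a graph $H$ cannot be split into components of at most $K$ nodes by deleting at most $\psi|H|$ edges, then it has an induced $(K,\psi)$-expander.*

*(b) If $\mathrm{mw}_\phi(G)=t\ge2$, then $G$ has an induced $(t-1,\phi)$-expander.*

*(c) If $\mathrm{mw}_\phi(G)=t\ge2$, then $G$ has a subgraph $H$ with $\mathrm{tw}(H)\ge t-1$ and $\mathrm{tw}(H)+1>\phi|H|/\log_2(2l)$.*

*Proof.* For (a), repeatedly detach a set that violates the expansion condition in the current graph. If this exhausted $H$, it would split $H$ using fewer than $\psi|H|$ edges.

For (b) and (c), the minimality of $t$ gives a set $U$ such that deleting at most $\phi|U|$ nodes from $G[U]$ always leaves treewidth at least $t-1$. In particular, it leaves a component with at least $t$ nodes. Deleting an edge can be replaced by deleting one of its ends, so (a) gives (b).

Suppose that (c) fails. Starting from $G[U]$, repeatedly take a component $H$ of treewidth at least $t-1$, and delete at most $\mathrm{tw}(H)+1$ nodes so that its components have at most $|H|/2$ nodes. Each node belongs to at most $\log_2(2l)$ of the processed components. Hence at most $\phi|U|$ nodes are deleted in total, a contradiction. ∎

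### A.2 Learning bound

**Proof of Lemma 6.** The values of $J$ lie in an interval of length $3l$, which bounds the number of moves.

Let $U$ be the set on which $y'$ and $\tilde y$ differ, and take $X$ from Lemma 1. The components of $G[U\setminus X]$ are blocks, and no edge joins two of them. Switching all of them from $\tilde y$ to $y'$ therefore changes $J$ by the sum of the individual changes, which is at most $\phi|U|$. Switching $X$ as well adds at most $3|X|\le6\phi|U|$. ∎

**Proof of Theorem 2.** By (1), changing one label moves $\Psi$ by at most 2. Hence Lemma 6 applies to every search, and $\|u_i\|_2\le2l$.

In Lemma 6, bound $d(y',\tilde y_i)$ by $d(y',y_i)+d(\tilde y_i,y_i)$, and maximize over $y'$. For every $w$ in the unit ball, this gives
$$\ell_{\rho-2\beta}(w_i;x_i,y_i)\le\rho\, d(\tilde y_i,y_i)+w_i\cdot u_i\le\ell_\rho(w;x_i,y_i)+(w_i-w)\cdot u_i .$$
Projected gradient descent with our step size satisfies $\sum_i(w_i-w)\cdot u_i\le2l\sqrt m$ (Zinkevich, 2003). The vector $w_i$ is independent of $(x_i,y_i)$, and $\ell_{\rho-2\beta}$ is convex in $w$. For a fresh example $(x,y)$, it follows that
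$$\mathbb E[\ell_{\rho-2\beta}(\bar w;x,y)]\le\rho lR_\rho(w)+2l/\sqrt m .$$

Let $\hat y$ be the output of either predictor. In both cases, $h_{\bar w}(x,y)-h_{\bar w}(x,\hat y)\le\beta d(\hat y,y)$. Therefore
$$\ell_{\rho-2\beta}(\bar w;x,y)\ge(\rho-3\beta)d(\hat y,y)=(1-\alpha)\rho\, d(\hat y,y),$$
which proves the risk bound.

There are $l^{O(t/\phi)}$ connected sets of at most $t/\phi$ nodes, and $l\Delta^{O(t/\phi)}$ when the degree is at most $\Delta$. An optimal tree decomposition of each can be found in time $2^{O(t/\phi)}$. Dynamic programming then finds the best relabeling of a block in time $\mathrm{poly}(t/\phi)k^t$, once the terms on its boundary have been added up. Multiplying by the number of moves gives the stated cost. ∎

### A.3 Encoding lemma

Let $H$ be a $(K,\psi)$-expander of degree at most $\Delta$, with $K\ge2$ an integer. Let $P$ be the transition matrix of the walk that crosses each incident edge with probability $1/(2\Delta)$ and otherwise stays in place. It is symmetric, with eigenvalues in $[0,1]$. Put
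$$\lambda=\frac{\psi^2}{4\Delta^2},\qquad T=2\Big\lceil\frac{\ln K}{\lambda}\Big\rceil .$$
The following estimate is standard (see Goel et al., 2006).

**Lemma 8.** *$P^T(u,v)\le3/K$ for all nodes $u,v$.*

*Proof.* Let $f$ be a probability vector and let $g=(f-1/K)_+$. The support of $g$ has at most $K$ nodes. Applying expansion to the level sets of $g^2$, and then the Cauchy–Schwarz inequality, gives
$$\psi\|g\|^2\le\sum_{uv\in E(H)}|g_u^2-g_v^2|\le\Big(2\Delta\|g\|^2\sum_{uv\in E(H)}(g_u-g_v)^2\Big)^{1/2}.$$
Since $|g_u-g_v|\le|f_u-f_v|$ and $g^2\ge f^2-2f/K$,
$$\|f\|^2-\|Pf\|^2\ge\frac1{2\Delta}\sum_{uv\in E(H)}(f_u-f_v)^2\ge\lambda\big(\|f\|^2-2/K\big).$$
Thus $\|P^jf\|^2\le2/K+(1-\lambda)^j$. Every row of $P^{T/2}$ therefore has squared norm at most $3/K$, and $P^T(u,v)$ is the inner product of two such rows. ∎

From now on, a *score* is a sum of node and edge terms, and a *random circuit* is a probability distribution over circuits. The graph is fixed, and $o(1)$ refers to $n\to\infty$, uniformly over formulas.

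The next construction gives random sets of clauses and variables to the nodes, as in Aaronson et al. (2014) and Dinur and Manurangsi (2018). It compares their values along random walks, as in Dinur (2007). Soundness comes from a counting argument, which needs expansion only for small sets.

**Lemma 9.** *Let $H$ and $T$ be as above, with $K$ larger than an absolute constant. Let $p\in[K^{-1/4},1/2]$ and $\omega=1/\lceil4T/\ln(1/p)\rceil$. For large $n$, there is a number of labels $k$ with*
$$\log k=\Theta\Big(\frac{nT}{Kp^3}\Big)$$
*and a random circuit of size $k^2\mathrm{poly}(n)$ that maps a formula to a score $h_0$ on $H$. The terms of $h_0$ lie in $\{-1,0,\omega\}$, and $h_0(\mathbf 0)=0$. With probability $1-o(1)$:*

*(i) if the formula is satisfiable, then $\max h_0=\omega|H|$, and the maximum is attained by a labeling with no zero label;*

*(ii) if the formula is far, then $h_0(y)\le-\omega\, d(y,\mathbf 0)$ for all $y$.*

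*Proof.* Put
$$\sigma=\frac{8\ln(4b/\gamma)}{Kp},\qquad\tau=\frac{8\sigma}{\gamma p}.$$
Both are at most 1, since $Kp^2\ge\sqrt K$ and $K$ is large.

*Construction.* All the following choices are independent.

1. For each variable $i$, each node *stores* $i$ with probability $\sigma$. For each variable $i$ and node $v$, draw $K$ walks of length $T$ from $v$. Those that end at a node storing $i$ are the *$i$-routes from $v$*.
2. Each node *tests* each clause with probability $\tau$.

If $v$ tests a clause containing $i$, then $v$ and all nodes on the $i$-routes from $v$ *hold* $i$. A node also holds the variables that it stores.

Since $P$ is doubly stochastic, a given node holds a given variable with probability at most
$$\sigma+b\tau+b\tau K\sigma(T+1)=O\big(T/(Kp^3)\big).$$
These events are independent for two variables that share no clause. By Chebyshev's inequality, with probability $1-o(1)$ every node holds $O(nT/(Kp^3))$ variables. Choose $k$ so that the assignments to that many variables can be encoded by distinct nonzero labels. If some node holds too many variables, output the zero score.

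A label is *valid* at $v$ if it encodes an assignment to the variables held by $v$ that satisfies the clauses tested by $v$. The node term is $\omega$ on valid labels, 0 on label 0, and $-1$ on all other labels. The edge term is $-1$ if exactly one end is valid, or if both are valid and disagree on a variable that both hold. Otherwise it is 0. The restrictions of a satisfying assignment prove (i).

*Cheap cuts.* Suppose that the formula is far. A *cheap cut* is a pair $(S,X)$, where $S$ is a nonempty set of nodes, $X$ is a set of edges containing all edges that leave $S$, and $|X|\le2\omega|S|$. We claim that, with probability $1-o(1)$, no cheap cut admits valid labels on $S$ that agree across all edges of $H[S]$ outside $X$. The number of cheap cuts does not depend on $n$, so it suffices to treat one.

A walk starting in $S$ *survives* if it uses no edge of $X$. Such a walk stays in $S$. Let $\tilde P$ be the restriction of $P$ to $S$, with the entries of the edges in $X$ set to zero. It is symmetric and $T$ is even, so Jensen's inequality applied to its spectrum gives
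$$\frac{\langle\mathbf 1,\tilde P^T\mathbf 1\rangle}{|S|}\ge\Big(\frac{\langle\mathbf 1,\tilde P\mathbf 1\rangle}{|S|}\Big)^T\ge(1-2\omega)^T\ge e^{-4\omega T}\ge p .$$
Call $v\in S$ *good* if a walk from $v$ survives with probability at least $p/2$. There are at least $p|S|/2$ good nodes.

*Good nodes see most variables.* A variable $i$ is *visible* from $v$ if some $i$-route from $v$ survives. Let $v$ be good and put $a_u=\tilde P^T(v,u)$. Then $\sum_ua_u\ge p/2$, and $Ka_u\le3$ by Lemma 8. Since $1-e^{-x}\ge x/4$ on $[0,3]$,
$$\Pr[i\text{ is not visible}]\le\mathbb E\exp\Big(-K\sum_{u\text{ stores }i}a_u\Big)=\prod_u\big(1-\sigma(1-e^{-Ka_u})\big)\le e^{-\sigma Kp/8}=\frac\gamma{4b}.$$
Step 1 is independent across variables. With probability $1-o(1)$, every good node therefore has at most $\gamma n/(2b)$ invisible variables, and every node stores at most $2\sigma n$ variables. Condition on such an outcome of Step 1. For every good node and visible variable, fix one surviving route.

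*Counting.* There are at most $2^{2\sigma n|S|}$ ways to give values to all the variables stored at the nodes of $S$. Fix one. Each good node reads a value for each visible variable from the end of the chosen route.

Any completion of this partial assignment violates at least $\gamma n$ clauses, and at most $\gamma n/2$ clauses contain an invisible variable. So at least $\gamma n/2$ clauses are falsified by the values read. Over Step 2, the probability that no good node tests one of its falsified clauses is at most
$$\exp\Big(-\tau\cdot\frac{\gamma n}2\cdot\frac{p|S|}2\Big)=e^{-2\sigma n|S|}.$$
By a union bound, with probability $1-o(1)$, every choice of stored values makes some good node test a falsified clause.

Suppose that valid labels on $S$ agreed across all edges outside $X$, and take the stored values from these labels. Let $v$ be a good node that tests a falsified clause. Each variable of that clause is held along its whole chosen route, so its value at $v$ equals the value read. The label of $v$ is then not valid. This proves the claim.

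Finally, given any $y$, let $S$ be its set of valid nodes and $X$ its set of penalized edges. The claim gives $|X|\ge2\omega|S|$. Every nonzero label outside $S$ costs 1, and (ii) follows. ∎

We say that the encoding *succeeds* when the applicable conclusion, (i) or (ii), holds.

### A.4 From learners to circuits

An algorithm or predictor with exponent $e$ can be simulated by random circuits of size $k^{O(e)}$. As in Schapire (1990), circuits that work on average for every distribution yield circuits that work in the worst case.

**Lemma 10.** *Assume Gap-ETH. For infinitely many $n$, there are distributions $\mu_1$ on satisfiable formulas and $\mu_0$ on far formulas such that the acceptance probabilities under $\mu_1$ and $\mu_0$ of any random circuit of size $2^{c_0n/2}$ differ by less than $1/4$.*

*Proof.* Suppose not. For all large $n$, the minimax theorem then gives a distribution over such circuits and their negations with the following property: every satisfiable formula is accepted with probability at least $1/4$ more than every far formula. There are $2^{O(n\log n)}$ formulas. By Hoeffding's inequality, a threshold of $O(n\log n)$ sampled circuits classifies all of them correctly. This contradicts Gap-ETH. ∎

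In Appendices A.6 and A.7, $n$, $\mu_0$ and $\mu_1$ are as in this lemma.

### A.5 Sparse expanding subgraphs

For a satisfiable formula, the score $h_0$ may have many distant near-maximizers, and hence a large margin loss. We will confine it to a small set of nodes and let many other nodes copy the answer.

**Lemma 11.** *For all $\Delta\ge3$ and $\phi,\eta\in(0,1)$, there are $B\ge1$ and $\psi>0$ with the following property. Every $(K,\phi)$-expander $H$ with degree at most $\Delta$ and $K\ge B$ has node sets $W\subseteq A$ such that:*

- *$H[W]$ is a $(\lfloor K/B\rfloor,\psi)$-expander;*
- *$|W|\le\eta|A|$;*
- *$A$ is partitioned into trees of at most $B$ nodes, each containing exactly one node of $W$.*

*Proof.* Let $r$ be a sufficiently large integer, depending only on $\Delta,\phi,\eta$. Put
$$s=(1+\phi/\Delta)^r,\qquad B=\Delta^{2r+1},\qquad q=\frac\eta{4\Delta(2r+1)}.$$
By expansion, every ball of radius $r$ has at least $s$ nodes. Choose a maximal set of *centers* at pairwise distance greater than $2r$, and grow a breadth-first forest from them. Its trees, called *cells*, have depth at most $2r$ and between $s$ and $B$ nodes.

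*Sampling edges.* Sample each edge independently with probability $q$. A *grouping* partitions $H$ into connected unions of cells, each with at most $K$ nodes. It can be specified by letting each cell point to at most one adjacent cell, so there are at most $(\Delta B+1)^{|H|/s}$ groupings.

Each grouping is crossed by at least $\phi|H|/2$ edges. By Chernoff's bound, fewer than $q\phi|H|/4$ of them are sampled with probability at most $e^{-q\phi|H|/16}$. Note that $qs/\ln(\Delta B+1)\to\infty$ as $r\to\infty$, and that $|H|\ge s$. For large $r$, with probability at least $3/4$, every grouping is therefore crossed by at least $q\phi|H|/4$ sampled edges.

A cell $Q$ is *overloaded* if more than $2q\Delta|Q|$ sampled edges touch it. Discard all sampled edges that touch an overloaded cell. Since $qs\to\infty$, Chernoff's bound shows that the conditional probability of discarding a given sampled edge tends to zero as $r\to\infty$, uniformly in $H$. For large $r$, Markov's inequality shows that at most $q\phi|H|/8$ edges are discarded, with probability at least $3/4$.

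Fix an outcome with both properties. Every grouping is then crossed by at least $q\phi|H|/8$ retained edges.

*The sparse subgraph.* Extend each retained edge to a *link* by adding the tree paths from its ends to their centers. Let $W_0$ be the set of nodes on links. Every cell $Q$ satisfies
$$|W_0\cap Q|\le 2(2r+1)\cdot2q\Delta|Q|=\eta|Q|,$$
and every edge lies on at most $\Delta B$ links.

Suppose that deleting an edge set $X$ splits $H[W_0]$ into components of at most $K/B$ nodes. Merge two cells whenever a link between them avoids $X$. Each resulting part has at most $K/B$ cells, so this is a grouping. Every retained edge that crosses it has a link meeting $X$. Hence $|X|\ge q\phi|H|/(8\Delta B)$.

Lemma 7(a), with $\psi=q\phi/(9\Delta B)$, now gives the set $W\subseteq W_0$. Let $A$ be the union of the cells that meet $W$. Split each of these cells into trees rooted at its nodes in $W$. ∎

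### A.6 Lower bounds at constant margin

**Proof of Theorem 3.** Let $t=\mathrm{mw}_\phi(G)$. Constants in this proof may depend on $\Delta,C,\phi,\delta$. Since exponents are at least 2, we may assume that $t$ exceeds any given constant. By Lemma 7(b), $G$ has an induced $(t-1,\phi)$-expander $H$.

In both parts, we apply Lemma 9 to a $(K,\psi)$-expander with $K=\Theta(t)$ and constant $\psi$, taking $p=K^{-\delta/4}$. Then $T=O(\log t)$, $\omega$ is bounded below by a positive constant, and $\log k=O(n/t^{1-\delta})$.

Given an algorithm with exponent $e$, we will build a random circuit of size $k^{O(e)}$ that distinguishes $\mu_1$ from $\mu_0$ with advantage at least $1/4$. Lemma 10 then forces $e=\Omega(t^{1-\delta})$. In our examples, the label maximizes the target score, so decreasing $\rho$ can only decrease the margin loss. We may thus take for $\rho$ a constant lower bound on the margins obtained below.

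*(a) Agnostic learning.* Apply Lemma 11 with $\eta=1/(16C)$, and encode the formula by a score $h_0$ on $H[W]$. Put $\rho_1=\omega/(2B)$. Define a score $h$ on $G$ by adding the following terms to $h_0$.

- A node of $A\setminus W$ scores 0 on label 0, $\rho_1$ on label 1, and $-1$ on other labels.
- A node outside $A$ scores 0 on label 0 and $-1$ on other labels.
- An edge of one of the trees scores $-1$ if exactly one of its ends has label 0.

Suppose that the encoding succeeds. If the formula is far, let $y^*=\mathbf 0$. Given $y$, let $O$ be the set of nodes of $A$ with nonzero labels, and let $j$ be the number of penalized tree edges. A tree that meets $O$ has its root in $O$ or contains a penalized edge, so $|O|\le B(|O\cap W|+j)$. The terms inside $A$ therefore sum to at most
$$-\omega|O\cap W|-j+\rho_1|O|\le-\rho_1|O| .$$
Hence $h(y^*)-h(y)\ge\rho_1d(y,y^*)$.

If the formula is satisfiable, let $y^*$ equal the maximizer from Lemma 9(i) on $W$, 1 on $A\setminus W$, and 0 elsewhere. It maximizes $h_0$ and every added term, and each changed label outside $W$ loses at least $\rho_1$. Hence $h(y^*)-h(y)\ge\rho_1(d(y,y^*)-|W|)$.

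Let $x$ be the input with the single feature $h/(\Delta+1)$, which satisfies (1). Let $\mathcal D$ be the law of $(x,y^*)$ when the formula is drawn from $(\mu_0+\mu_1)/2$, conditioned on success of the encoding. For $\rho\le\rho_1/(\Delta+1)$, we have shown that $R_\rho(1)\le\eta|A|/l$.

Run the learner on $\mathcal D$ with $\varepsilon=1/(16l)$. Its random predictor satisfies $\mathbb E[d(g(x),y^*)]\le|A|/8$. Our circuit encodes the formula, applies $g$, and accepts if more than half of the labels on $A$ are nonzero. By Markov's inequality, it errs with probability at most $1/4+o(1)$. Its advantage is thus at least $1/2-o(1)$.

*(b) Training.* We use the algorithm to select a far formula from a pair, in the spirit of Ko (1983). Encode two formulas by scores $h_1,h_2$ on $H$. Extend both to $G$ by charging 1 for each nonzero label outside $H$. Let $\mathcal D$ be uniform on the following three examples, with all features divided by $2(\Delta+1)$:
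$$\begin{aligned}
\Psi(x_1,y)&=\big(h_1(y),\,-\tfrac\omega2d(y,\mathbf 0)\big),&&\text{label }\mathbf 0,\\
\Psi(x_2,y)&=\big(-\tfrac\omega2d(y,\mathbf 0),\,h_2(y)\big),&&\text{label }\mathbf 0,\\
\Psi(x_3,y)&=-\tfrac\omega2d(y,\mathbf 1)\,(1,1),&&\text{label }\mathbf 1 .
\end{aligned}$$
Here $\mathbf 1$ is the all-one labeling. A circuit can generate these examples and run the algorithm on them with $\varepsilon=1/(30l)$.

Suppose that the first formula is far, the second is satisfiable, and both encodings succeed. The vector $(1,0)$ separates $\mathcal D$ at margin $\omega/(4(\Delta+1))$. With probability at least $9/10$, the returned vector $w$ is therefore correct on all three examples.

Correctness on $x_3$ gives $w_1+w_2>0$. On $x_2$, comparing $\mathbf 0$ with the maximizer from Lemma 9(i) gives $w_2\le w_1/2$. Together these imply $w_1>w_2$. If the roles of the formulas are exchanged, we obtain $w_2>w_1$ in the same way.

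Let $\pi_{ij}$ be the probability that $w_1>w_2$ when the formulas are drawn independently from $\mu_i$ and $\mu_j$. We have shown that $\pi_{01}-\pi_{10}\ge4/5-o(1)$. One of these two numbers thus differs from $\pi_{00}$ by at least $1/3$. Making the formula drawn from $\mu_0$ part of the random circuit gives the required distinguisher. ∎

### A.7 Lower bound for separable data

The next lemma strengthens the uniqueness in the isolation lemma of Mulmuley et al. (1987) to a Hamming margin, at an exponentially small success probability. Its proof adapts the injection of Ta-Shma (2015).

**Lemma 12.** *Let $h$ be a real function on $\{0,\dots,k-1\}^z$, let $\theta$ be a positive integer, and put $M=\theta+\lceil\log_2(2kz)\rceil$. Let the variables $\xi_{v,a}$ be independent, with $\Pr[\xi_{v,a}=j]=2^{-j-1}$ for $j\ge0$. Define $h_\xi(y)=h(y)+\sum_v\xi_{v,y_v}$. With probability at least $2^{-\theta z-1}$, all $\xi_{v,a}$ are at most $M$ and some $y^*$ satisfies*
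$$h_\xi(y^*)-h_\xi(y)\ge\theta\, d(y,y^*)\qquad\text{for all }y .$$

*Proof.* With probability at least $1/2$, all entries of $\xi$ are at most $M-\theta$. Given such a $\xi$, let $y^*$ be the first maximizer of $h_\xi$, and add $\theta$ to the $z$ entries $\xi_{v,y^*_v}$. The resulting array has both required properties. Its unique maximizer is $y^*$, so the map is injective. The map multiplies the probability of each array by exactly $2^{-\theta z}$. ∎

We also use two known facts.

- A graph of treewidth $t\ge2$ has a set of *terminals* and a random path with the following properties. The two ends of the path are independent uniform terminals, and the path contains any given node with probability $O(\log t/t)$. This is the concurrent-flow consequence of large treewidth (Leighton and Rao, 1999; Feige et al., 2008; see Marx, 2010, Section 3).
- For some $\psi_0\in(0,1)$ and all large even $z$, there is a 3-regular $(z/2,\psi_0)$-expander on $z$ nodes (Bollobás, 1988).

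**Proof of Theorem 4.** Part (b) follows from part (a) and Lemma 7(c). For (a), let $H$ be the given subgraph. We may assume that $t$ is large.

*Embedding an expander.* Let $Z_0$ be a 3-regular expander as above, with $z_0\in\{t,t+1\}$ nodes. Map each node $i$ of $Z_0$ to an independent uniform terminal $a_i$ of $H$. Route each edge $ij$ along the random path conditioned on having ends $a_i$ and $a_j$.

The edges of $Z_0$ split into four matchings, and the paths within one matching are independent. By Chernoff's bound, some outcome places every node of $H$ on at most $\kappa=O(\log s)$ paths.

Fewer than $\psi_0z_0/4$ paths have more than $\Lambda=4\kappa s/(\psi_0z_0)$ nodes. Delete the corresponding edges from $Z_0$. Splitting $Z_0$ into components of at most $z_0/2$ nodes requires at least $\psi_0z_0/2$ edges. By Lemma 7(a), the remaining graph therefore contains a $(z_0/2,\psi_0/4)$-expander $Z$. It has $z=\Theta(t)$ nodes.

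*Creating a margin on $Z$.* Apply Lemma 9 to $Z$ with $p=1/2$. This gives a score $h_0$ with $k_0$ labels, where $\log k_0=\Theta(n\log t/t)$ and $\omega=\Theta(1/\log t)$.

Let $\theta=\lfloor c_0n/(4z)\rfloor$, and let $M=O(n\log t/t)$ be as in Lemma 12. Apply that lemma to $(2M/\omega)h_0$, and call $\xi$ *isolating* if its conclusion holds. In that case the score
$$h'(u)=h_0(u)+\frac\omega{2M}\sum_i\xi_{i,u_i}$$
has a maximizer $u^*$ with margin $\rho_1=\omega\theta/(2M)=\Omega(1/\log^2t)$. The added terms sum to a value in $[0,\omega z/2]$. So $h_0(u^*)>0$ whenever the formula is satisfiable and the encoding succeeds.

*Moving the margin to $G$.* Orient the edges of $Z$ arbitrarily. Place a copy of the variable $u_i$ at $a_i$ and at every node on the paths of the edges leaving $i$. Each variable has at most $3\Lambda$ copies, and each node of $G$ holds at most $2\kappa$ copies.

A label of $G$ encodes the values of the copies at its node, so $\log k=O(n\log^2s/t)$ suffices. A surplus label is read as a fixed tuple and costs 1. The other terms are as follows.

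- The node term of $h'$ at $i$ is evaluated on the copy at $a_i$.
- The term of an edge $i\to j$ is evaluated on the two copies at $a_j$.
- Each edge on the path of $i\to j$ costs 7 if its two copies of $u_i$ differ.

Let $y^*$ give every copy its value in $u^*$. Given any $y$, let $u$ list the values at the terminals $a_i$. Let $D$ count the variables whose copies are not all equal, and let $D'$ count the surplus labels. An inconsistent variable costs at least 7, and it changes at most three edge terms by at most 2 each. The score of $y$ is thus at most
$$h'(u)-D-D'\le h'(u^*)-\rho_1d(u,u^*)-D-D' .$$
On the other hand, $d(y,y^*)\le3\Lambda(d(u,u^*)+D)+D'$. Hence $y^*$ has margin $\rho_1/(3\Lambda)$.

Dividing by $O(\kappa)$ enforces (1). This gives an input $x$ with a single feature and margin $\Omega(t/(s\log^4s))$.

*The distinguisher.* Let $\mathcal D$ be the law of $(x,y^*)$ obtained as follows. Draw a formula from $\mu_1$, condition its encoding to succeed, and then draw $\xi$ conditioned to be isolating. This distribution is separable. With $\varepsilon=1/(8l)$, a learner of exponent $e$ yields a random predictor $g$ that outputs $y^*$ with probability at least $7/8$.

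Our circuit encodes its formula once and tries $2^{\theta z+3}$ independent arrays $\xi$, skipping those with an entry above $M$. For each array, it applies $g$ and reads $u$ at the terminals. It accepts if $h_0(u)>0$ in some trial.

By Lemma 9(ii), a far formula is accepted with probability $o(1)$. Under $\mu_1$, some trial is isolating with probability at least $1-\exp(-4)$. Given the encoding, the first such trial has the conditional law used in $\mathcal D$. So the circuit accepts with probability at least $7/8-\exp(-4)-o(1)$.

Its size is at most $2^{c_0n/4}k^{O(e)}$. Lemma 10 gives $e\log k=\Omega(n)$, that is, $e=\Omega(t/\log^2s)$. ∎

### A.8 Classification of graph families

**Lemma 13.** *If $\mathcal G$ is not hereditarily hyperfinite, then there are $\Delta$ and $\phi'$ such that $\mathrm{mw}_{\phi'}$ is unbounded on the subgraphs of degree at most $\Delta$ of the members of $\mathcal G$.*

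*Proof.* There are $\phi\in(0,1)$ and subgraphs $H_1,H_2,\dots$ such that $H_j$ cannot be split into components of at most $j$ nodes by deleting at most $\phi|H_j|$ nodes. For an integer $D$, let $H_j^D$ be an edge-maximal spanning subgraph of $H_j$ with degree at most $D$. Call its nodes of degree $D$ *saturated*. Every omitted edge has a saturated end.

Suppose that for some $D$, infinitely many $H_j^D$ have at most $\phi|H_j|/2$ saturated nodes. These graphs cannot be split into components of at most $j$ nodes by deleting at most $\phi|H_j|/2$ nodes. By Lemma 1, $\mathrm{mw}_{\phi/4}$ is unbounded on them.

Otherwise, for every $D$ there is a subgraph $H$ with degree at most $D$ and at least $\phi D|H|/4$ edges. Fix $j$, put $a=\lceil16/\phi\rceil$, and take $D\ge4ja^j$. Sample each edge independently with probability $a/D$, which gives at least $4|H|$ edges in expectation. Discard a sampled edge in either of the following cases.

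- One of its ends meets more than $8a$ other sampled edges. By Markov's inequality, this has conditional probability at most $1/4$.
- It lies on a sampled cycle of length at most $j$. This has conditional probability at most $\sum_{i=3}^jD^{i-2}(a/D)^{i-1}\le1/4$.

Some outcome therefore has at least $2|H|$ edges, degree at most $\Delta=8a+1$, and girth greater than $j$. Its connected subgraphs with at most $j$ nodes are trees. Splitting it into such components removes at least $|H|$ edges, and hence requires deleting at least $|H|/\Delta$ nodes. Since $j$ is arbitrary, Lemma 1 shows that $\mathrm{mw}_{1/(3\Delta)}$ is unbounded on these graphs. ∎

**Proof of Theorem 5.** If $\mathcal G$ is hereditarily hyperfinite, then $\mathrm{mw}_{\rho/42}$ is bounded on $\mathcal G$. Theorem 2, with $\alpha=1/2$ and $m=O((\rho\varepsilon)^{-2})$, gives statements 2 and 3.

Otherwise, take $\Delta$ and $\phi'$ from Lemma 13. Take $\rho$ from Theorem 3 for these values, with $C=2$ and $\delta=1/2$. An algorithm for $G$ also serves for every spanning subgraph of $G$, by setting the features of the missing edges to zero. Adding isolated nodes to a subgraph does not decrease its margin width.

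Theorem 3 therefore shows that the exponents required on $\mathcal G$ at margin $\rho$ are unbounded, for both tasks. A polynomial-time algorithm would bound them, so statements 2 and 3 both fail. ∎
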